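\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}

\title{\LARGE \bf How long does it take to steer a strip? Controllability indices of the 1D restrictions of a 2D system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-dimensional (2D) system on $\N^2$ induces a one-dimensional system on each vertical strip. We determine, for every linear constant-coefficient 2D system, how the controllability indices of this restriction grow with the width $H$. Finitely many indices are eventually linear plus periodic in $H$, with rational slopes given by the irreducible factors of the characteristic polynomial, and the others stay bounded. This yields a complete description of the functions $f$ that occur as the least number of steps needed to steer a strip: they are the non-decreasing ones that eventually satisfy $f(H+\alpha)=f(H)+\beta$ for some integers $\alpha\geqslant1$, $\beta\geqslant0$. Computing the onset and period of this regime is at least as hard as the Skolem problem. As an application, a system that can be steered on every finite spatial window is either time-controllable or needs a time that grows linearly with the window, at an explicit rate. We also give a three-dimensional equation with integer coefficients whose rate is irrational.
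\end{abstract}

\section{INTRODUCTION}

A two-dimensional (2D) discrete system, or behaviour, is the solution set $\B$ of finitely many linear partial difference equations with constant real coefficients on $\N^2$. Keeping only the columns $0,\ldots,H$ of its trajectories gives a one-dimensional (1D) behaviour $\B_H$, which we call the strip of width $H$. Bharti and Pal \cite{BP} recently gave a constructive proof of this fact, and a Gr\"obner basis algorithm that computes $\B_H$ for any given $H$. A 2D system thus comes with a whole sequence $\B_0,\B_1,\ldots$ of 1D systems. We ask how many steps are needed to steer $\B_H$ from one trajectory to another, as a function of $H$. More generally, we ask how the controllability indices of $\B_H$ depend on $H$.

The closest earlier work concerns time-controllability, which requires a single transition time for the whole spatial axis. This property was characterised by Bisiacco and Valcher \cite{BV} on $\N\times\mathbb{Z}$, and by Oberst and Scheicher \cite{OS} in higher dimensions. A test for scalar autonomous systems is proposed in \cite{BP}. Time-controllability is restrictive: the transport equation $w(h+1,k)=w(h,k+1)$ lacks it, although each of its strips is controllable. These criteria do not give the time needed in such cases, and we know of no earlier study of its dependence on the width.

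Our main result, Theorem~\ref{thm:main}, holds for every 2D behaviour. An irreducible factor of the characteristic polynomial, of degrees $d>0$ and $e>0$ in the two shifts and of multiplicity $m$, produces $md$ indices of the form $eH/d$ plus an eventually periodic function. All other indices are bounded. We deduce exactly which functions of $H$ occur as steering lengths (Theorem~\ref{thm:char}). The periodic term is of an arithmetic nature. For nine-point equations with a smooth characteristic curve it detects Poncelet closure, and for first-order systems it can be the indicator of the zeros of any reversible linear recurrence (Theorem~\ref{thm:skolem}). In three dimensions the conclusion fails, since the growth rate can be $(3-\sqrt5)/2$ (Theorem~\ref{thm:3D}).

Several ideas in the proofs come from elsewhere. Viewing controllability indices as the splitting type of a vector bundle is due to Martin and Hermann \cite{MH}; see also \cite{Lom}. Periodicity comes from an argument of Cutkosky and Srinivas \cite{CS} on linear systems of divisors. Periodic and irrational asymptotics are known for the regularity of powers of ideal sheaves \cite{CHT,Cut}, and the use of an abelian surface to produce an irrational slope is borrowed from that literature.

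Section~\ref{sec:prelim} collects the background. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:steer} studies the steering length. Section~\ref{sec:TC} applies the results to time-controllability and zero-time-controllability. Section~\ref{sec:nD} treats higher dimensions.

\paragraph{Notation}
The set $\N$ contains $0$. The shifts are $(\sigma_tw)(h,k)=w(h+1,k)$ and $(\sigma_sw)(h,k)=w(h,k+1)$, and $\A=\R[\sigma_t,\sigma_s]$, $\A_t=\R[\sigma_t]$, $\A_s=\R[\sigma_s]$. We write $t,s$ for the shifts when they serve as coordinates. The symbol $\mathbf 1[\cdot]$ is $1$ if the enclosed statement holds and $0$ otherwise. For a coherent sheaf, $h^i$ is the dimension of the $i$-th cohomology group. A vector bundle on $\PP^1$ is a direct sum of line bundles $\OO(a_j)$, and we call the $a_j$ its \emph{splitting degrees}.

\section{Preliminaries}\label{sec:prelim}

Let $\mathfrak b=\ker P(\sigma)\subseteq(\R^n)^{\N}$ be a 1D behaviour, and let $Q$ be the quotient of $\R[\sigma]^{1\times n}$ by the row span of $P$. Then $\mathfrak b$ is identified with $\mathrm{Hom}_\R(Q,\R)$, and the same duality holds in any number of variables \cite{Ob}.

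\begin{definition}
The \emph{steering length} $\tau(\mathfrak b)$ is the least $L\in\N$ such that, for all $N\in\N$ and $w,\overline w\in\mathfrak b$, some $w^*\in\mathfrak b$ agrees with $w$ on $\{0,\ldots,N-1\}$ and satisfies $\sigma^{N+L}w^*=\overline w$. Requiring this only for $\overline w=0$ defines $\tau^0(\mathfrak b)$. Either length is $\infty$ if there is no such $L$.
\end{definition}

If $L$ has either property, so does $L+1$. The \emph{controllability indices} $\kappa_1\geqslant\cdots\geqslant\kappa_m\geqslant0$ of $\mathfrak b$ are the column degrees of a minimal polynomial basis $V$ of the right kernel of $P$ over $\R(\sigma)$ \cite{For}. We set $\kappa_1=0$ if $m=0$. The indices are determined by the identities
\begin{multline}\label{eq:count}
\dim\{v\in\R[\sigma]^n\mid Pv=0,\ \deg v\leqslant k\}\\
=\textstyle\sum_{j=1}^m\max(k-\kappa_j+1,0).
\end{multline}
In particular, they do not change when $\R$ is replaced by $\C$. The following link between the two notions is classical in substance. We prove it in the form that we need.

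\begin{lemma}\label{lem:1D}
Let $T$ be the torsion submodule of $Q$.
\begin{itemize}
\item[(i)] If $T=0$, then $\tau(\mathfrak b)=\kappa_1$. Otherwise $\tau(\mathfrak b)=\infty$.
\item[(ii)] If $\sigma^rT=0$, then $\kappa_1\leqslant\tau^0(\mathfrak b)\leqslant\max(\kappa_1,r)$. If there is no such $r\in\N$, then $\tau^0(\mathfrak b)=\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Q_N\subseteq Q$ consist of the classes of rows of degree less than $N$. The conditions on $w^*$ prescribe a linear functional on $Q_N$ and on $\sigma^{N+L}Q$. Hence $\tau^0(\mathfrak b)\leqslant L$ if and only if
\begin{equation}\label{eq:patch}
Q_N\cap\sigma^{N+L}Q=0\quad\text{for all }N,
\end{equation}
and $\tau(\mathfrak b)\leqslant L$ if and only if, in addition, $\sigma$ is injective on $Q$. So (i) follows from (ii).

Since $\dim_\R T<\infty$, we have $T\subseteq Q_N$ for large $N$, and then \eqref{eq:patch} forces $\sigma^{N+L}T=0$. Now suppose that $\sigma^rT=0$. The map $f\mapsto fV$ identifies $Q/T$ with $\R[\sigma]^{1\times m}$. A minimal basis has full column rank everywhere and is column reduced, so $V$ defines a surjection $\OO^n\to\bigoplus\OO(\kappa_j)$ on $\PP^1$. The image of $Q_N$ therefore lies in $\{g\mid\deg g_j<N+\kappa_j\}$, and equals this space for large $N$.

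If $L\geqslant\max(\kappa_1,r)$ and $\sigma^{N+L}b\in Q_N$, it follows that $b\in T$, and so $\sigma^{N+L}b=0$. If $L<\kappa_1$, take $b$ mapping to the first unit vector. Then $0\neq\sigma^{N+L}b\in Q_N$ for large $N$.
\end{proof}

Next let $\B=\ker R(\sigma_t,\sigma_s)\subseteq(\R^q)^{\N^2}$. Let $\mathcal R$ be the row span of $R$ over $\A$, and let $\M=\A^{1\times q}/\mathcal R$. The strip $\B_H$ consists of the sequences $k\mapsto\mathrm{col}(w(0,k),\ldots,w(H,k))$ with $w\in\B$. We identify rows in $\A^{1\times q}$ of $\sigma_t$-degree at most $H$ with rows in $\A_s^{1\times q(H+1)}$. Their classes form an $\A_s$-submodule $\M_H\subseteq\M$.

\begin{proposition}[{\cite[Theorem 2]{BP}}]\label{prop:strip}
We have $\B_H=\ker P_H(\sigma_s)$, where the rows of $P_H$ generate the $\A_s$-module of elements of $\mathcal R$ of $\sigma_t$-degree at most $H$. Thus the quotient module of $\B_H$ is $\M_H$.
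\end{proposition}

We write $\kappa_j(H)$ for the indices of $\B_H$, and call $\tau(H)\coloneqq\tau(\B_H)$ the \emph{steering function} of $\B$. Since $\M=\bigcup\M_H$, this function is finite everywhere if and only if $\M$ is torsion-free over $\A_s$.

\begin{definition}
The \emph{characteristic polynomial} $\Delta$ of $\B$ is the greatest common divisor of the minors of $R$ of order $\mathrm{rank}\,R$, with $\Delta=1$ if $R=0$. Let $p$ be an irreducible factor of $\Delta$ of multiplicity $m$ and \emph{bidegree} $(d,e)=(\deg_{\sigma_t}p,\deg_{\sigma_s}p)$. We call $p$ \emph{mixed} if $d,e>0$, and then $e/d$ is its \emph{rate}. The \emph{rates of $\B$} form the list $\lambda_1\geqslant\cdots\geqslant\lambda_\nu$ to which each mixed factor contributes its rate $md$ times.
\end{definition}

The list may be empty. It is the same over $\R$ and over $\C$, because conjugate factors have equal bidegrees.

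Our last tool goes back to Cutkosky and Srinivas \cite{CS}. We include its derivation because our curves may be reducible and non-reduced.

\begin{proposition}\label{prop:CS}
Let $Y$ be a one-dimensional projective scheme over $\C$, let $\G$ be a coherent sheaf on $Y$, and let $\mathcal L$ be a line bundle of degree zero on every irreducible component. Then $n\mapsto h^i(\G\otimes\mathcal L^n)$ is eventually periodic.
\end{proposition}
\begin{proof}
The line bundles of degree zero on every component are the points of a connected algebraic group $J=\mathrm{Pic}^0(Y)$. After a surjective base change $U\to J$ of finite type, they fit into a line bundle on $Y\times U$ \cite[Sections 8.1, 8.2, 9.2]{BLR}. By semicontinuity and Chevalley's theorem, the function $\mathcal N\mapsto h^i(\G\otimes\mathcal N)$ on $J$ takes finitely many values and has constructible level sets.

By \cite[Theorem 1.3]{BGT}, the times at which an orbit of an \'etale self-map of a complex quasi-projective variety visits a closed subvariety form an eventually periodic set. The same then holds for constructible subsets. Apply this to translation by $\mathcal L$ on $J$.
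\end{proof}

\section{Controllability indices of the strips $\B_H$}\label{sec:main}

In this section we encode all the strips in one sheaf, and then separate the contributions of the different rates. We work over $\C$. Let $X=\PP^1\times\PP^1$ have coordinates $(t,s)$, let $\pi$ be the projection to the $s$-line, and let $\iota:\mathbb A^2\to X$ be the inclusion. For a sheaf $\G$ on $X$, let $\G(a,b)$ be its twist by the divisor $a\{t=\infty\}+b\{s=\infty\}$. On a curve of bidegree $(d,e)$, the bundle $\OO(a,b)$ has degree $ae+bd$.

Let $\F$ be the image of the natural map $\OO_X^q\to\iota_*\widetilde{\M}$. This coherent sheaf extends $\M$ and has no non-zero local section supported at infinity. Its associated subvarieties are therefore the closures of those of $\M$. They consist of finitely many points, the curves defined by the irreducible factors of $\Delta$, and possibly $X$. The claim about curves follows from the Smith form of $R$ over the local ring of a curve.

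\begin{lemma}\label{lem:dict}
For large $H$, the quotient of $\pi_*\F(H,0)$ by its torsion has splitting degrees $\kappa_1(H),\kappa_2(H),\ldots$.
\end{lemma}
\begin{proof}
The bundle $\OO(1,0)$ is ample relative to $\pi$. By Serre vanishing, the map
\begin{equation}\label{eq:surj}
\OO^{q(H+1)}=\pi_*\OO_X^q(H,0)\longrightarrow\pi_*\F(H,0)
\end{equation}
is surjective for large $H$. Over the affine $s$-line, the sections of the target embed in $\M$. So the kernel there is the row span of $P_H$, by Proposition~\ref{prop:strip}.

A map $\OO^{q(H+1)}\to\OO(k)$ is a polynomial column $v$ of degree at most $k$. It vanishes on the kernel of \eqref{eq:surj} as soon as it does so over the affine line, that is, exactly when $P_Hv=0$. Hence $\dim\mathrm{Hom}(\pi_*\F(H,0),\OO(k))$ is given by \eqref{eq:count} for every $k$. These dimensions determine the splitting degrees.
\end{proof}

If all associated subvarieties of $\G$ dominate the $s$-line, then $\pi_*\G(H,0)$ is torsion-free and hence a vector bundle. The next two lemmas treat two such cases.

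\begin{lemma}\label{lem:rate}
Suppose that the associated subvarieties of a coherent sheaf $\G$ on $X$ are curves defined by mixed factors of one rate $\lambda$. Then the ordered splitting degrees $a_j(H)$ of $\pi_*\G(H,0)$ are constant in number, and each $a_j(H)-\lambda H$ is eventually periodic.
\end{lemma}
\begin{proof}
Let $Y$ be the subscheme defined by the annihilator of $\G$. It is finite over the $s$-line, so the rank of $\pi_*\G(H,0)$ does not depend on $H$. Write $\lambda=e/d$. Then $\mathcal L=\OO_Y(d,-e)$ has degree zero on every component. Fix $a\in\{0,\ldots,d-1\}$ and put
\[
\mathcal V_n=\pi_*\G(a+dn,0)\otimes\OO(-en).
\]
Finiteness and the projection formula give
\[
h^i(\mathcal V_n(k))=h^i(\G(a,k)\otimes\mathcal L^n).
\]
For fixed $i$ and $k$, this is eventually periodic in $n$ by Proposition~\ref{prop:CS}. Taking $k=0$, we obtain a bound $c$ on $h^0(\mathcal V_n)$ and $h^1(\mathcal V_n)$ for all $n$. The splitting degrees of $\mathcal V_n$ thus lie in $[-c-1,c-1]$, so they are determined by $h^0(\mathcal V_n(k))$ for a fixed finite set of $k$. Hence they are eventually periodic in $n$. Doing this for each $a$ proves the lemma.
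\end{proof}

\begin{lemma}\label{lem:bounded}
Let $\G$ be a coherent quotient of $\OO_X^q$ whose associated subvarieties are among $X$ and the lines $\{t=t_0\}$, $t_0\in\C$. Then there is $\overline k$ such that, for large $H$, the splitting degrees of $\pi_*\G(H,0)$ lie in $[0,\overline k]$, and the multiplicity of each is an affine function of $H$.
\end{lemma}
\begin{proof}
For large $H$ the bundle is a quotient of a trivial bundle, as in \eqref{eq:surj}, so its splitting degrees are non-negative.

Let $\mathcal T$ be the torsion subsheaf of $\G$. Its support misses $\{t=\infty\}$, so $\pi_*\mathcal T(H,0)$ is a vector bundle independent of $H$. The torsion-free sheaf $\G/\mathcal T$ embeds in a finite sum of copies of some $\OO(c,c)$. Hence there is $\overline k$ such that $\eta_H(k)\coloneqq h^0(\G(H,-k))$ vanishes for all $k>\overline k$ and all $H$. This is the upper bound.

The multiplicity of $k$ is $\eta_H(k)-2\eta_H(k+1)+\eta_H(k+2)$. If $\rho$ is the projection to the $t$-line, then $\eta_H(k)=h^0(\rho_*\G(0,-k)\otimes\OO(H))$. For each of the finitely many relevant $k$, this is the Hilbert function of a coherent sheaf on $\PP^1$, and so is eventually affine.
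\end{proof}

We can now describe all the indices.

\begin{theorem}\label{thm:main}
Let $\B$ be a 2D behaviour with rates $\lambda_1\geqslant\cdots\geqslant\lambda_\nu$. For large $H$, the strip $\B_H$ has at least $\nu$ controllability indices, and the following hold.
\begin{itemize}
\item[(i)] For $j\leqslant\nu$, the function $\kappa_j(H)-\lambda_jH$ is eventually periodic.
\item[(ii)] The remaining indices are bounded independently of $H$. The number of them equal to any given value is eventually an affine function of $H$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\G'$ be the subsheaf of sections of a coherent sheaf $\G$ supported on a closed set $Z$. Recall that $\G'$ has those associated subvarieties of $\G$ that lie in $Z$, and $\G/\G'$ has the others.

Let $\mu_1>\cdots>\mu_\ell$ be the distinct rates, and let $Y_i$ be the union of the curves of the factors of rate $\mu_i$. Let $\F_0\subseteq\F$ consist of the sections supported on finitely many fibres of $\pi$. For $i=1,\ldots,\ell$, define $\F_i$ by letting $\G_i=\F_i/\F_{i-1}$ consist of the sections of $\F/\F_{i-1}$ supported on $Y_i$. Put $\G_{\ell+1}=\F/\F_\ell$ and $\mu_{\ell+1}=0$.

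Lemma~\ref{lem:rate} applies to $\G_1,\ldots,\G_\ell$, and Lemma~\ref{lem:bounded} applies to $\G_{\ell+1}$. So all splitting degrees of $\mathcal E_i=\pi_*\G_i(H,0)$ are $\mu_iH+O(1)$.

For $i\leqslant\ell$, the generic stalk of $\mathcal E_i$ is the sum of the primary components of the $\C(s)[t]$-module $\M\otimes_{\A_s}\C(s)$ at the factors of rate $\mu_i$. By the Smith form of $R$ over $\C(s)[t]$, a factor of bidegree $(d,e)$ and multiplicity $m$ contributes $md$ to its dimension. Hence the rank of $\mathcal E_i$ is the number of occurrences of $\mu_i$ among the rates.

For large $H$, Serre vanishing shows that twisting by $\OO(H,0)$ and applying $\pi_*$ preserves the exact sequences of our filtration. The sheaf $\pi_*\F_0(H,0)$ is torsion. So $\pi_*\F(H,0)$ modulo torsion has a filtration with successive quotients $\mathcal E_1,\ldots,\mathcal E_{\ell+1}$, in this order.

For large $H$ and $i<i'$, every splitting degree of $\mathcal E_i$ exceeds every splitting degree of $\mathcal E_{i'}$. Since $\mathrm{Ext}^1(\OO(b),\OO(a))=0$ for $a\geqslant b$, the filtration splits. By Lemma~\ref{lem:dict}, the indices of $\B_H$ are therefore the splitting degrees of $\mathcal E_1\oplus\cdots\oplus\mathcal E_{\ell+1}$. Lemmas~\ref{lem:rate} and~\ref{lem:bounded} now give (i) and (ii).
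\end{proof}

\section{The steering function}\label{sec:steer}

We first determine all possible steering functions. We then examine the periodic term.

\begin{theorem}\label{thm:char}
A function $f:\N\to\N\cup\{\infty\}$ is the steering function of a 2D behaviour if and only if it is non-decreasing and there are $H_0,\alpha,\beta\in\N$ with $\alpha\geqslant1$ such that
\begin{equation}\label{eq:quasi}
f(H+\alpha)=f(H)+\beta\quad\text{for all }H\geqslant H_0.
\end{equation}
If $f$ is finite, then $\beta/\alpha$ is the largest rate of the behaviour, or $0$ when there is no mixed factor.
\end{theorem}
\begin{proof}
\textbf{(Only if)} The strip $\B_H$ is a projection of $\B_{H+1}$, and patched trajectories project to patched trajectories. So $\tau$ is non-decreasing. If it takes the value $\infty$, then \eqref{eq:quasi} is trivial. Otherwise $\tau=\kappa_1$ by Lemma~\ref{lem:1D}. If $\nu>0$, apply Theorem~\ref{thm:main}(i). If $\nu=0$, then $\tau$ is bounded by Theorem~\ref{thm:main}(ii), and hence eventually constant.

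\textbf{(If)} For $b,c\in\N$, consider the equations
\[
\sigma_t^\alpha w_1=\sigma_s^cw_1,\qquad w_2=\sigma_s^bw_1.
\]
The first $\alpha$ columns of $w_1$ are free, and every other column of $w_1$ or $w_2$ is a shift of one of them. So the strip is a product of images of columns of powers of $\sigma_s$, each with an entry $1$. Its steering length is the largest exponent, $b+c\lfloor H/\alpha\rfloor$.

Multiplying both equations by $\sigma_t^a$ inserts $a$ free columns on the left. The resulting steering function $f_{a,b,c}$ is $0$ for $H<a$, and $b+c\lfloor(H-a)/\alpha\rfloor$ for $H\geqslant a$. The steering function of a product of behaviours is the maximum of those of the factors. A finite $f$ as in the statement is the maximum of the functions $f_{a,f(a),0}$ for $a<H_0$ and $f_{a,f(a),\beta}$ for $H_0\leqslant a<H_0+\alpha$. If $f$ first becomes infinite at $a_0$, use $f_{a,f(a),0}$ for $a<a_0$, together with $\ker\sigma_t^{a_0}\sigma_s$.
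\end{proof}

For one irreducible equation, there are explicit bounds with no asymptotic proviso. Part (ii) below is a translation of a theorem of Giuffrida, Maggioni and Re, who also noted the exceptional role of torsion on curves of bidegree $(2,2)$ \cite[Theorem 2.1, Remark 2.2]{GMR}.

\begin{proposition}\label{prop:scalar}
Let $\B=\ker p$, where $p\in\A$ is irreducible over $\C$ and has bidegree $(d,e)$ with $d,e\geqslant1$. Let $C\subset X$ be its curve.
\begin{itemize}
\item[(i)] For $H\geqslant d-1$, we have $e(H-d+1)/d\leqslant\tau(H)\leqslant eH/d$.
\item[(ii)] For Lebesgue almost every $p$ of this bidegree, $\tau(H)=\lceil e(H-d+1)/d\rceil$ for all $H\geqslant d$.
\item[(iii)] If $d=e=2$, then for all $H\geqslant1$,
\[
\tau(H)=H-1+\mathbf 1[\OO_C(H,-H)\cong\OO_C].
\]
\end{itemize}
\end{proposition}
\begin{proof}
The module $\M$ is a domain containing $\A_s$, so $\tau=\kappa_1$. We have $\F=\OO_C=\OO_X/\OO(-d,-e)$, and $R^1\pi_*\OO(H-d,-e)=0$ for $H\geqslant d-1$. For these $H$, the map \eqref{eq:surj} is surjective with kernel $\OO(-e)^{H-d+1}$. So the conclusion of Lemma~\ref{lem:dict} holds, and there are $d$ indices with sum $e(H-d+1)$.

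Moreover, $\kappa_1$ is the largest $k$ with $h^0(\OO_C(H,-k))>0$. This line bundle has degree $eH-dk$. On an integral curve, a line bundle with a non-zero section is trivial or has positive degree. This proves (i) and (iii).

By \cite[Theorem 2.1]{GMR}, for each $H\geqslant d$ and $k\geqslant2$, one of $h^0$ and $h^1$ of $\OO_C(H,-k)$ vanishes for all $p$ outside a proper algebraic subset. If $\kappa_1\geqslant\kappa_d+2$, neither vanishes for $k=\kappa_1$. So outside a countable union of null sets the indices differ by at most one, which gives (ii).
\end{proof}

\begin{example}
Let $p=(\sigma_t-\sigma_s)(\sigma_t-\sigma_s^3)+\varepsilon$. For $\varepsilon=0$ the rates are $3$ and $1$, so $\tau(H)=3H+O(1)$. For $\varepsilon\neq0$, the discriminant $(s^3-s)^2-4\varepsilon$ is not a square, so $p$ is irreducible of bidegree $(2,4)$. Then $2H-2\leqslant\tau(H)\leqslant2H$. Thus an arbitrarily small perturbation shortens the steering of wide strips by a third.
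\end{example}

\begin{example}
Let $d=e=2$ and let $C$ be smooth. Translation by $\OO_C(1,-1)$ is the composite of the involutions of the two double covers $C\to\PP^1$, as in Poncelet's closure theorem \cite{GH}. So a strip needs the extra step exactly when this map closes up after $H$ iterations. If $p$ has rational coefficients, a finite order is at most $12$, by Mazur's bound on rational torsion of elliptic curves \cite{Maz}. In that case $\tau(H)=H-1$ holds for all $H\geqslant1$ once it holds for $1\leqslant H\leqslant12$.

For instance, take $p=\sigma_t^2\sigma_s^2+\sigma_t+\sigma_s$. The kernel of $P_3$ contains $\mathrm{col}(1,-\sigma_s,0,1)$, and the two indices sum to $4$. Hence $\tau(3)=3$, while $\tau(1)=0$. It follows that $\tau(H)=H-1+\mathbf 1[3\mid H]$ for all $H\geqslant1$.
\end{example}

Theorem~\ref{thm:char} gives no bound on $H_0$. The next result explains the difficulty.

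\begin{theorem}\label{thm:skolem}
Let $n\geqslant2$, let $A\in\R^{n\times n}$ be invertible, and let $b\in\R^n$ and $c\in\R^{1\times n}$ be non-zero. Choose $D\in\R^{(n-1)\times n}$ with kernel $\R b$. The behaviour in the variables $(y,z,v)\in\R\times\R^n\times\R^{n-1}$ defined by
\begin{align*}
A\sigma_tz&=\sigma_sz,& \sigma_sy&=cz,\\
v&=D\sigma_sz,& \sigma_ty&=cA^{-1}z
\end{align*}
has $\tau(H)=H+1+\mathbf 1[cA^Hb=0]$ for every $H\in\N$.
\end{theorem}
\begin{proof}
A trajectory is determined by $z(0,\cdot)$ and $y(0,0)$. For $\xi\in(\R^n)^\N$, put $x(h,k)=A^{-h}\xi(h+k)$. Then $(cx,\sigma_sx,D\sigma_s^2x)$ is a trajectory, and all initial data arise in this way. Thus $\B_H$ is the image of a polynomial matrix in $\sigma_s$, and $\M_H$ is torsion-free.

The rational right kernel of $P_H$ is the column span of that matrix. It consists of the vectors with blocks
\[
\mathrm{col}\bigl(s^{h-1}cA^{-h}\zeta,\ s^hA^{-h}\zeta,\ s^{h+1}DA^{-h}\zeta\bigr),
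\]
where $0\leqslant h\leqslant H$ and $\zeta\in\R(s)^n$. A non-zero vector of this form is polynomial of degree at most $k$ if and only if $k\geqslant H$ and
\[
\zeta=\textstyle\sum_{j=0}^{k-H}\zeta_js^j,\qquad c\zeta_0=0,\qquad\zeta_{k-H}\in\R A^Hb.
\]
So the dimension in \eqref{eq:count} is $0$ for $k<H$, is $\mathbf 1[cA^Hb=0]$ for $k=H$, and is $n(k-H)$ for $k>H$. If $cA^Hb\neq0$, all $n$ indices equal $H+1$. Otherwise, one equals $H$, one equals $H+2$, and the rest equal $H+1$.
\end{proof}

After dropping finitely many terms, every non-zero real linear recurrence sequence either vanishes or has the form $cA^Hb$ above. So Theorem~\ref{thm:char} contains the Skolem--Mahler--Lech theorem for real sequences, namely that their zero sets are eventually periodic. The Skolem problem asks whether a given rational recurrence sequence has a zero \cite{OW}. An algorithm producing valid $H_0$ and $\alpha$ from a rational matrix $R$ would decide it, since one need only check the terms with $H<H_0+\alpha$.

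\section{Application to time-controllability and zero-time-controllability}\label{sec:TC}

We now regard the first variable as time. Following \cite{BV,BP}, $\B$ is \emph{time-controllable with transition time $L$} if, for all $N\in\N$ and $w,\overline w\in\B$, some $w^*\in\B$ agrees with $w$ for $h<N$ and satisfies $\sigma_t^{N+L}w^*=\overline w$. \emph{Zero-time-controllability} requires this only for $\overline w=0$.

The restriction of $\B$ to the spatial window $0\leqslant k\leqslant K$ is a 1D system in time. Let $\theta(K)$ and $\theta^0(K)$ be its lengths $\tau$ and $\tau^0$. The previous results apply to these restrictions with $\sigma_t$ and $\sigma_s$ exchanged, which inverts the values of the rates.

\begin{theorem}\label{thm:TC}
Let $\B$ be a 2D behaviour, and let $\mathcal T$ be the $\A_t$-torsion submodule of $\M$.
\begin{itemize}
\item[(i)] $\B$ is time-controllable with transition time $L$ if and only if $\theta(K)\leqslant L$ for all $K$.
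\item[(ii)] $\theta(K)$ is finite for all $K$ if and only if $\mathcal T=0$.
\item[(iii)] Suppose that $\theta(K)$ is finite for all $K$. If $\Delta$ has no mixed factor, then $\B$ is time-controllable. Otherwise it is not, and $\theta(K)-K/\lambda_\nu$ is eventually periodic.
\end{itemize}
The same statements hold for zero-time-controllability and $\theta^0$, with the condition in (ii) replaced by $\sigma_t^r\mathcal T=0$ for some $r$.
\end{theorem}
\begin{proof}
(i) As in Lemma~\ref{lem:1D}, zero-time-controllability with transition time $L$ means that $\M_{N-1}\cap\sigma_t^{N+L}\M=0$ for all $N\geqslant1$. Time-controllability requires in addition that $\sigma_t$ be injective on $\M$. A violation of either condition involves finitely many rows, so it occurs in the module of some window. Conversely, these modules embed in $\M$, so a violation for a window is one for $\B$.

(ii) The module $\mathcal T$ is the union of the torsion submodules of the windows, and is finitely generated over $\A$. So if each of those submodules is killed by a power of $\sigma_t$, one power $\sigma_t^r$ kills them all. Now apply Lemma~\ref{lem:1D}.

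(iii) By Lemma~\ref{lem:1D}, $\theta(K)$ is the largest index $\kappa$ of the window. In the zero-time case, $\kappa\leqslant\theta^0(K)\leqslant\max(\kappa,r)$. By Theorem~\ref{thm:main}, $\kappa$ is bounded if there is no mixed factor, and otherwise $\kappa-K/\lambda_\nu$ is eventually periodic. Together with (i), this proves the claim.
\end{proof}

The yes-or-no criteria contained in this theorem are the counterparts on $\N^2$ of those in \cite{BV,OS}. The new part is the growth law when they fail. We also note that $\ker\mathrm{col}(\sigma_t,\sigma_s)$ is zero-time-controllable, although its equation ideal is not principal. So the criterion in \cite[Proposition 7(ii)]{BP}, which we have not used, should be restricted to principal ideals.

\section{Systems in more than two dimensions}\label{sec:nD}

Let $\B$ now be a behaviour on $\N^n\times\N$, with shifts $\sigma_1,\ldots,\sigma_n,\sigma_s$. Let $\B_H$ be its restriction to $\{0,\ldots,H\}^n\times\N$, and let $\tau(H)$ be the steering length of $\B_H$. Proposition~\ref{prop:strip} remains valid, because linear functionals on $\M_H$ extend to $\M$. Lemma~\ref{lem:dict} holds with the same proof on $X=(\PP^1)^n\times\PP^1$, where $\OO(H,k)$ now stands for $\OO(H,\ldots,H,k)$.

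Part (i) below is in the spirit of the asymptotic maximal slopes of \cite{Chen}. Part (ii) uses
\[
S(x,y,z)=(xy+yz+zx)^2-4(x+y+z)(xyz+1),
\]
the third summation polynomial \cite{Sem} of the elliptic curve $E:\eta^2=x^3+1$.

\begin{theorem}\label{thm:3D}
\begin{itemize}
\item[(i)] In any dimension, if $\tau(H)$ is finite for all $H$, then $\tau(H)/H$ has a finite limit.
\item[(ii)] The scalar 3D behaviour $\ker S(\sigma_1,\sigma_2,\sigma_s-\sigma_1)$ has $\tau(H)=\frac{3-\sqrt5}{2}H+O(1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\tau_\G(H)=\sup\{k\mid h^0(\G(H,-k))>0\}$. If $\M\neq0$ is torsion-free over $\A_s$, then $\tau(H)=\tau_\F(H)$ for large $H$. We shall use the fact that a torsion-free coherent sheaf on an integral subvariety $Z\subseteq X$ embeds in a finite sum of copies of $\OO_Z(c,c)$ for large $c$.

(i) We may assume that $\M\neq0$. Each associated subvariety $Z$ of $\F$ dominates the $s$-line. The function $\tau_{\OO_Z}$ is non-negative, and it is superadditive because sections can be multiplied. It is also $O(H)$, because an effective divisor on $Z$ has non-negative degree with respect to $\OO(1,1)$, and a fibre of $\pi|_Z$ has positive degree. By Fekete's lemma, $\tau_{\OO_Z}(H)/H$ converges.

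An element of $\M\otimes\C$ whose annihilator is the prime ideal of $Z$ gives an embedding $\OO_Z(-c,-c)\to\F$ for large $c$. In the other direction, choose an associated $Z$ that is minimal under inclusion. The sections of $\F$ killed by the ideal of $Z$ form a non-zero torsion-free sheaf on $Z$. Multiplication by generators of that ideal embeds the quotient locally in a sum of copies of $\F$, so the quotient has no new associated subvarieties. By Noetherian induction, $\F$ has a finite filtration whose quotients are torsion-free sheaves on its associated subvarieties. Hence, for some $c$,
\[
\max_Z\tau_{\OO_Z}(H-c)-c\leqslant\tau_\F(H)\leqslant\max_Z\tau_{\OO_Z}(H+c)+c,
\]
which proves (i).

(ii) As a quadratic in $z$, the polynomial $S$ has coprime coefficients and discriminant $16(x^3+1)(y^3+1)$, so it is irreducible over $\C$. Thus $\M$ is a domain containing $\A_s$, and $\F=\OO_Z$ for an integral surface $Z$.

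Let $\wp$ be the $x$-coordinate on $E$. The $x$-coordinates of the three points of $E$ on a line $\eta=ax+b$ have elementary symmetric functions $a^2$, $-2ab$ and $b^2-1$. Hence $S(\wp(u),\wp(v),\wp(u+v))=0$, and
\[
(u,v)\mapsto\bigl(\wp(u),\ \wp(v),\ \wp(u)+\wp(u+v)\bigr)
\]
is a dominant rational map from $E^2$ to $Z$. Resolve it by point blow-ups $g:W\to E^2$, obtaining a morphism $\phi:W\to Z$. The polar divisors of the first two coordinates sum to $D_1$, and that of the third is $D_2$, where
\begin{align*}
D_1&=2\{u=0\}+2\{v=0\},\\
D_2&=2\{u=0\}+2\{u+v=0\}.
\end{align*}
So $\phi^*\OO(H,-k)=\OO_W(g^*(HD_1-kD_2)+kG)$, with $G$ effective and exceptional. For $k\geqslant0$ this gives
\begin{equation}\label{eq:ab}
h^0(W,\phi^*\OO(H,-k))=h^0(E^2,\OO(HD_1-kD_2)).
\end{equation}

In uniformising coordinates, the Hermitian form of $HD_1-kD_2$ is a positive multiple of
\[
H(|u|^2+|v|^2)-k(|u|^2+|u+v|^2).
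\]
The matrix $\begin{bsmallmatrix}2&1\\1&1\end{bsmallmatrix}$ has largest eigenvalue $1/\lambda$, where $\lambda=(3-\sqrt5)/2$. So the form is positive definite for $0\leqslant k<\lambda H$, and has a negative eigenvalue for $k>\lambda H$. A line bundle on an abelian variety has a non-zero section in the first case and none in the second \cite[Section 3]{Mum}.

Sections on $Z$ pull back injectively to $W$, so \eqref{eq:ab} gives $\tau_{\OO_Z}(H)\leqslant\lambda H$. Conversely, $\phi_*\OO_W$ is torsion-free, so it embeds in a sum of copies of some $\OO_Z(c,c)$. For $H\geqslant1$ and $k=\lfloor\lambda H\rfloor<\lambda H$, a non-zero section in \eqref{eq:ab} therefore yields one of $\OO_Z(H+c,c-k)$. Thus $\tau_{\OO_Z}(H+c)\geqslant\lfloor\lambda H\rfloor-c$, which completes the proof.
\end{proof}

\section{Conclusion}

The unbounded controllability indices of the strips of a 2D system are eventually linear plus periodic in the width, and their slopes can be read from the factorisation of the characteristic polynomial. This determines all possible steering functions, and measures how far a system with controllable windows is from being time-controllable. The onset and period of the periodic regime are not made effective here, and an algorithm for them would decide the Skolem problem. In higher dimensions, a finite steering function still has a growth rate, but the rate need not be rational. We do not know which real numbers occur.

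\end{document}
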